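\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\Blind}{\mathrm{Blind}}
\newcommand{\rt}{\mathrm{root}}
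\newcommand{\conv}{\mathrm{conv}}

\title{\textbf{Sample Compression Is Near-Exponential\\ in the Empirical Fat-Shattering Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
Cai et al.\ (2026) showed that binary classes of VC dimension $d$ have sample compression schemes of size polynomial in $d$, replacing the exponential bound of Moran and Yehudayoff. Both proofs use only the dimension of the class on the sample being compressed. The exponential bound extends to real-valued classes, with the fat-shattering dimension in place of the VC dimension, and one may ask whether the polynomial bound does too.

We show that, in this form, it does not, and that the exponential bound is essentially optimal. For every fixed $\gamma>0$, compressing realizable samples on which the class has $\gamma$-fat-shattering dimension at most $d$ can require $2^{d/(\log^* d)^{O(1)}}$ examples. This holds for arbitrary reconstructors, any prescribed amount of side information, and any uniform accuracy below $1/2$. The same lower bound holds for the representative pools of Cai et al., even when the dimension is at most $d$ on the entire domain.
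\end{abstract}

\section{Introduction}\label{sec:intro}

A sample compression scheme summarizes a training set by a few of its own examples, from which all the labels can be recovered. Littlestone and Warmuth~\cite{LW86} showed that such a summary guarantees generalization, and asked whether every learnable class has one. For binary classes of VC dimension $d$, Moran and Yehudayoff~\cite{MY16} gave a scheme of size $2^{O(d)}$. Cai et al.~\cite{CGJ26} recently reduced the size to $O(d^2\log^2 d)$. Learning and compression therefore have polynomially related costs in classification. This paper is about the corresponding question for regression.

Let $\cF\subseteq[0,1]^{\cX}$. A finite labeled sample $S$ is \emph{realizable} if some $f\in\cF$ fits it exactly. A \emph{scheme of size $(k,b)$} has a compressor $\kappa$, which maps $S$ to a sequence of at most $k$ examples of $S$ and a string of at most $b$ bits, and a reconstructor $\rho$, which maps this message to an arbitrary function $\cX\to\mathbb R$. The scheme is \emph{$\eps$-accurate on $S$} if $|\rho(\kappa(S))(x)-y|\le\eps$ for every $(x,y)\in S$. This is the uniform approximate compression of Hanneke, Kontorovich, and Sadigurschi~\cite{HKS19}.

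Points $x_1,\dots,x_n$ are \emph{$\gamma$-shattered} by $\cF$ if there are $r_1,\dots,r_n\in\mathbb R$ such that, for every $\xi\in\{\pm1\}^n$, some $f\in\cF$ has $\xi_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The \emph{fat-shattering dimension} $\fat_\gamma(\cF)$ is the largest size of a $\gamma$-shattered set. The \emph{empirical} dimension $\fat_\gamma(\cF,S)$ is the largest size of such a set among the points of $S$.

\paragraph{From classification to regression.}
The proofs in~\cite{MY16,CGJ26} invoke the VC dimension only on subsets of the sample. Thus, for any binary class and any $d$, the scheme of~\cite{CGJ26} compresses every realizable sample on which the class has VC dimension at most $d$. The argument of~\cite{MY16} carries over to real values~\cite{HKS19} and retains this property: for fixed $\eps$, it compresses every realizable sample with $\fat_{c\eps}(\cF,S)\le d$ to $2^{O(d)}$ examples, where $c>0$ is an absolute constant. The argument of~\cite{CGJ26} gives a polynomial bound for real values only in terms of the pseudo-dimension, which can be infinite for learnable classes.

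One might hope to recover a polynomial bound by grouping functions that approximately agree, at the price of a smaller constant $c$. We show that no constant suffices, whatever the scheme. Below, $\log^* k$ is the number of times the natural logarithm must be applied to $k$ to reach a value at most $1$.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\gamma\in(0,1/2)$ there is a constant $C$ with the following property. For all integers $k\ge3$ and $b\ge0$ there are a finite class $\cF\subseteq[0,1]^{\cX}$ and a family of realizable samples with labels in $\{0,1\}$ such that
\begin{enumerate}[label=\textup{(\arabic*)},itemsep=1pt,topsep=2pt]
\item every sample $S$ in the family has $\fat_\gamma(\cF,S)\le C\log k\,(\log^*k)^C$;
\item every scheme of size $(k,b)$ errs by at least $1/2$ on some example of some sample in the family.
\end{enumerate}
\end{theorem}

Together with the upper bound, whose proof we recall in Lemma~\ref{lem:upper}, this determines the exponent up to a power of $\log^*d$.

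\begin{corollary}\label{cor:tight}
Fix $\eps\in(0,1/2)$ and $\gamma\in(0,c\eps]$. Let $k(d)$ be the least $k$ for which there is a $b$ such that every class $\cF$ has a scheme of size $(k,b)$ that is $\eps$-accurate on all realizable $S$ with $\fat_\gamma(\cF,S)\le d$. Then, as $d\to\infty$,
\[
 2^{d/(\log^*d)^{O(1)}}\ \le\ k(d)\ \le\ 2^{O(d)}.
\]
\end{corollary}

The construction also locates the step of~\cite{CGJ26} that fails. Fix a linear order on a finite class. A set $W$ of points divides the class into cells of functions that agree on $W$, and $\Pool(W)$ consists of the first function of each cell. In the binary case, some polynomial-size $W$ has a pool whose weighted vote fits the sample.

\begin{theorem}[Failure of Representative Pools]\label{thm:pool}
For every $\gamma\in(0,1/2)$ there is a constant $C$ with the following property. For every $k\ge3$ there are a finite ordered class $\cG$ with $\fat_\gamma(\cG)\le C\log k\,(\log^*k)^C$ and a realizable sample $S$ such that, for every set $W$ of at most $k$ points, all functions in $\Pool(W)$ vanish at a common point that $S$ labels $1$.
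\end{theorem}

\begin{remark}\label{rem:scope}
We note what these results do and do not cover.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=1pt,topsep=2pt]
\item \textbf{Approximate cells.} The first function that satisfies any given condition on its values on $W$ belongs to $\Pool(W)$. For the given order, Theorem~\ref{thm:pool} therefore also rules out approximate cells, relabelings of $W$, and aggregation by weighted means or medians.
\item \textbf{Limitations.} Theorem~\ref{thm:main} covers all schemes, but bounds the dimension only on each sample. Theorem~\ref{thm:pool} bounds the dimension on the whole domain, but covers only reconstruction from the pools of one order. We do not prove a lower bound for all schemes in terms of $\fat_\gamma(\cF)$. Nor do we settle the linear conjecture of Floyd and Warmuth~\cite{FW95} for binary classes.
\end{enumerate}
\end{remark}

\subsection{Proof Overview}

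Our samples consist of blocks of points, which we index by \emph{positions}. Each block has one positive point. Every position $x$ comes with a set $J(x)$ of other positions, and every small set of positions lies in some $J(x)$. We want the examples at the positions in $J(x)$ to reveal nothing about which point at $x$ is positive.

\paragraph{Hiding by symmetry.}
Suppose that some permutation of the class fixes all values at positions in $J(x)$ and rotates the block at $x$. Identify each point with its column of values, and rename the functions at random. A reconstructor holding examples from $J(x)$ then cannot tell the columns at $x$ apart. To build a class with these symmetries, we begin with the target function and keep adding the images that the permutations require. This process must stop, and it must not create a large shattered set.

\paragraph{Erasure.}
A function that vanishes on the block at $x$ needs no new image. We therefore look for a class of functions on positions in which, for each small set $U$, any function can be kept on $U$ and set to zero at every $x$ with $U\subseteq J(x)$. Given such a class, a queueing rule makes the process stop.

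\paragraph{Keeping the dimension small.}
Draw arcs from $x$ to $J(x)$. Each erasure creates a depression whose height grows logarithmically with the distance to its center. Multiplying distances by a moderate factor then changes heights only slightly. We center each new depression near the surviving old ones, so that it lies within a slightly enlarged old depression.

There may be very many survivors, and we do not know which will last. We therefore attach the new depression to the \emph{average} of a committee of survivors, and revise the committee only after a fixed fraction of it has disappeared. This replaces $n$ centers by about $\log n$ averages. Repeating the reduction $\log^*k$ times leaves $(\log^*k)^{O(1)}$ centers, each of complexity about $\log k$.

\subsection{Related Work}

\paragraph{Binary classes.}
The bound of~\cite{CGJ26} has since been improved to $O(d^2)$ by Y.~Huang, by W.~Huang and Lu, and by Li; see the account in~\cite{HS26}. Hanneke and Shaeiri~\cite{HS26} proved an exponential lower bound for \emph{proper} schemes. Like them, we draw a random sample, fix the indices of the retained examples, and finish with a union bound. Their samples are labeled all zero, so they are trivial for the improper reconstructors allowed here.

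\paragraph{Real-valued classes.}
The exponential upper bound is due to~\cite{HKS19}, and Aiyer et al.~\cite{AMMSW26} study the scales at which bounded compression exists. Attias, Hanneke, and Ramaswami~\cite{AHR25} reduce real-valued to binary compression in terms of the pseudo-dimension, and ask for a similar reduction for the fat-shattering dimension. By Theorem~\ref{thm:main}, no such polynomial reduction holds for the empirical dimensions. When only the \emph{average} squared loss must be small, Zhang, Yang, and Wang~\cite{ZYW26} obtain size near-linear in the fat-shattering dimension. Learnability does not imply bounded compression for partial classes~\cite{AHHM21} or for infinitely many labels~\cite{Pab24}. In our setting bounded schemes exist, and the question is their size.

\paragraph{Techniques.}
The logarithmic profile of a graph distance, which makes it cheap to replace a center by a nearby one, is an idea from the counterexample to duality of metric entropy in~\cite{OAI26}. Realizing partial symmetries by permuting the coordinates of columns is in the spirit of Herwig and Lascar's proof of Hrushovski's extension theorem~\cite{HL00}. Our positions are built on the digraphs of Anbalagan et al.~\cite{AHLNVW15}, which rest on a theorem of Haight.

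\section{Balanced Families and Hiding by Symmetry}\label{sec:hiding}

In this section we reduce the lower bound to the construction of a family of functions with enough symmetries.

\begin{definition}[Position Systems]
A \emph{$K$-system} is a finite nonempty set $X$ of positions, with a set $J(x)\subseteq X$ for each $x\in X$, such that
\begin{enumerate}[label=(S\arabic*),itemsep=1pt,topsep=2pt]
\item every set of at most $K$ positions is contained in some $J(x)$;
\item there are no $x,y$ with both $y\in J(x)$ and $x\in J(y)$; in particular, $x\notin J(x)$.
\end{enumerate}
For $U\subseteq X$ let $\Blind(U):=\{x:U\subseteq J(x)\}$. We call $U$ \emph{admissible} if $\Blind(U)\ne\emptyset$.
\end{definition}

\begin{definition}[Balanced Families]
A finite family $(F_\omega)_{\omega\in\Omega}$ of functions $X\times\Z_M\to[0,1]$, possibly with repetitions, is \emph{balanced} if some $\omega_0$ has $F_{\omega_0}(y,v)=\ind[v=0]$ for all $y,v$, and for each $x\in X$ there is a permutation $\pi_x$ of $\Omega$ such that, for all $\omega$ and $v$,
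\begin{equation}\label{eq:balance}
 F_{\pi_x\omega}(y,v)=F_\omega(y,v)\quad(y\in J(x)),
 \qquad
 F_{\pi_x\omega}(x,v)=F_\omega(x,v-1).
\end{equation}
\end{definition}

\begin{lemma}[Hiding]\label{lem:hiding}
Let $(F_\omega)$ be a balanced family over a $K$-system, where $K\ge2k$ and $M>(2|X|)^k2^{b+1}$. There are a finite class $\cF$ and a family of realizable $\{0,1\}$-labeled samples that satisfies item~\textup{(2)} of Theorem~\ref{thm:main}, and in which every sample $S$ has $\fat_\gamma(\cF,S)=\fat_\gamma(\{F_\omega\})$ for all $\gamma>0$.
\end{lemma}

\begin{proof}
For a permutation $g$ of $\Omega$ and $(y,v)\in X\times\Z_M$, let $u_g(y,v)\in[0,1]^\Omega$ be the vector $(F_{g\omega}(y,v))_{\omega\in\Omega}$. Let $\cX$ be the set of all these vectors, and let $\cF$ consist of the coordinate functions $u\mapsto u_\omega$. The sample $S_g$ has one example $(u_g(y,v),\ind[v=0])$ for each index $(y,v)$. It is realized by the coordinate $g^{-1}\omega_0$. On these indexed points, $\cF$ induces exactly the functions $F_\omega$, which gives the equality of dimensions.

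Fix a reconstructor $\rho$, a sequence $I$ of at most $k$ indices, and a string $\beta$ of at most $b$ bits. Let $\hat f_g$ be the output of $\rho$ on $\beta$ and the examples of $S_g$ indexed by $I$. By (S1), we can choose $x_1,\dots,x_{k+1}$ so that $J(x_i)$ contains $x_1,\dots,x_{i-1}$ and all positions occurring in $I$. Let $E_i$ be the set of $g$ for which $\hat f_g$ errs by less than $1/2$ on every example of $S_g$ at the positions $x_1,\dots,x_i$. Thus $E_0$ contains all permutations.

Fix $i$ and $g$, and put $g_j:=\pi_{x_i}^jg$ for $0\le j<M$. By~\eqref{eq:balance}, the samples $S_{g_j}$ have the same indexed examples at all positions of $J(x_i)$. Hence $\hat f_{g_j}=\hat f_g$, and $g_j\in E_{i-1}$ if and only if $g\in E_{i-1}$. Also $u_{g_j}(x_i,v)=u_g(x_i,v-j)$. So the point $u_g(x_i,-j)$ has label $1$ in $S_{g_j}$ and label $0$ in $S_{g_{j'}}$ for every $j'\ne j$. At most one $g_j$ therefore lies in $E_i$, and none does unless $g\in E_{i-1}$.

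If $g$ is uniform then so is each $g_j$, and we get $M\Pr[E_i]\le\Pr[E_{i-1}]$. Hence $\Pr[E_{k+1}]\le M^{-k-1}$. The number of pairs $(I,\beta)$ is at most $(2|X|M)^k2^{b+1}<M^{k+1}$. Thus there is a $g$ for which every possible message leads to an error of at least $1/2$ on $S_g$.
\end{proof}

\section{Constructing a Balanced Family by Erasure}\label{sec:tree}

We next build balanced families whose complexity does not depend on $M$. This is why the amount of side information plays no role in Theorem~\ref{thm:main}.

\begin{definition}[Erasable Classes]
Given a $K$-system, a class $\cE\subseteq[0,1]^X$ containing the constant $1$ is \emph{$\eta$-erasable} if
\begin{enumerate}[label=(E\arabic*),itemsep=1pt,topsep=2pt]
\item for every $f\in\cE$ and admissible $U$, some $f^U\in\cE$ equals $f$ on $U$ and vanishes on $\Blind(U)$;
\item $f(x)\le f(y)+\eta$ for all $f\in\cE$, $x\in X$, and $y\in J(x)$.
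\end{enumerate}
\end{definition}

\begin{lemma}[From Erasure to Symmetry]\label{lem:tree}
Let $\cE$ be $\eta$-erasable, where $\eta>0$, and let $M\ge3$. There is a balanced family $(F_\omega)_{\omega\in\Omega}$ on $X\times\Z_M$ with the following properties.
\begin{enumerate}[label=\textup{(\arabic*)},itemsep=1pt,topsep=2pt]
\item For each $\omega$ there is $f\in\conv(\cE)$ such that $|F_\omega(y,v)-f(y)\ind[v=0]|\le2\eta$ at all but at most two points $(y,v)$.
\item There is a linear order on $\Omega$ such that, whenever $F_\omega(x,0)>0$, some earlier $\omega'$ has $F_{\omega'}=F_\omega$ on $J(x)\times\Z_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a choice of $f^U$ in (E1), and let $N:=\lceil|X|/\eta\rceil$. The set $\Omega$ will be the set of nodes of a rooted tree. A node carries functions $f_1,\dots,f_N\in\cE$, whose average we call $\bar f$, and a \emph{queue}, which is a linear order on $X$. It also assigns to each position $y$ a value $a(y)\in[0,1]$, a slot $\sigma(y)\in\Z_M$, and possibly a mark. The function of the node is
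\[
 F(y,v):=a(y)\,\ind[v=\sigma(y)].
\]
At the root $\omega_0$, all $f_i$ and all values equal $1$, all slots are $0$, nothing is marked, and the queue is arbitrary.

A \emph{move at $x$} is available at a node if $a(x)>0$ and the node was not itself created by a move at $x$. Each available move gives $M-1$ children, one for each nonzero $w\in\Z_M$, as follows.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Let $U$ be the longest initial segment of the queue contained in $J(x)$. If some $f_i$ does not vanish on $\Blind(U)$, replace the first such $f_i$ by $f_i^U$.
\item Replace every $f_i$ with $f_i(x)>0$ by $f_i^{J(x)}$. Now $\bar f(x)=0$.
\item Send the positions outside $J(x)$ to the back of the queue, preserving the order within both parts.
\item Positions in $J(x)$ keep their values, slots, and marks. The position $x$ keeps its value, has $w$ added to its slot, and is marked. Every other position $y$ is \emph{renewed}: it gets the value $\bar f(y)$, the slot $0$, and no mark.
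\end{enumerate}
Along a path from the root, let $x_t$ be the position of move $t$, and let $\bar f_t$ be the average after that move.

\emph{The tree is finite.} It is finitely branching, so it suffices to exclude an infinite path. Given one, let $U_\infty$ be the set of positions that lie in $J(x_t)$ for all large $t$. By (S2), $U_\infty\ne X$. Every other position is sent to the back infinitely often. So from some time on, $U_\infty$ is an initial segment of the queue and $x_t\in\Blind(U_\infty)$.

From then on the set $U$ of step~1 contains $U_\infty$, so $\Blind(U)\subseteq\Blind(U_\infty)$. A function $f_i$ that vanishes on $\Blind(U_\infty)$ is therefore never replaced. The position just behind $U_\infty$ stays there until a move sends it to the back, and in that move $U=U_\infty$. This happens infinitely often, and each time step~1 makes one more $f_i$ vanish on $\Blind(U_\infty)$, unless all already do. Hence $\bar f_t$ vanishes on $\Blind(U_\infty)$ for all $t$ beyond some $t_0$.

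Consecutive moves are at different positions, so two distinct positions $x,x'$ are each moved infinitely often. Both lie in $\Blind(U_\infty)$. Neither is renewed after $t_0$, since its value would then be $0$ forever. Thus $x\in J(x')$ and $x'\in J(x)$, contradicting (S2).

\emph{The family is balanced.} Fix $x$. The nodes with $a(x)>0$ split into groups of size $M$, each consisting of a node not created by a move at $x$ and its $M-1$ children under that move. Within a group, the functions agree on $J(x)\times\Z_M$, the value $a(x)$ is constant, and $\sigma(x)$ takes each value in $\Z_M$ once. Let $\pi_x$ raise $\sigma(x)$ by one within each group and fix all nodes with $a(x)=0$. Then~\eqref{eq:balance} holds.

\emph{Item (1).} We first show that
\begin{equation}\label{eq:drift}
 y\in J(x_\tau)\text{ for all }s<\tau\le t
 \quad\Longrightarrow\quad
 |\bar f_t(y)-\bar f_s(y)|\le\eta.
\end{equation}
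In such a move, step~2 does not change $\bar f(y)$. Step~1 changes it by at most $1/N$, and only if $y\notin U$. In that case some position ahead of $y$ is sent behind it. No position overtakes $y$ during these moves, so this happens fewer than $|X|$ times, which proves~\eqref{eq:drift}.

Apply~\eqref{eq:drift} from the last renewal of an unmarked position $y$, or from the root if there was none. We get $\sigma(y)=0$ and $|a(y)-\bar f(y)|\le\eta$. For a marked position $y$, apply it from the last move at $y$. We get $\bar f(y)\le\eta$ at every node where $y$ is marked.

Now let $y,y'$ be distinct marked positions, marked without interruption since moves $s<s'$, respectively. Since $y$ was not renewed by move $s'$, we have $y\in J(y')$. Then $y'\notin J(y)$ by (S2), so move $s$ renewed $y'$. The last renewal of $y'$ thus took place in a move $\tau\ge s$, after which $y$ was marked. By (E2),
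\[
 a(y')=\bar f_\tau(y')\le\bar f_\tau(y)+\eta\le2\eta.
\]
So item~(1) holds with $f=\bar f$. The only possible exceptions are $(y,0)$ and $(y,\sigma(y))$ for the position $y$ with the oldest mark.

\emph{Item (2).} Put deeper nodes first. Among nodes of equal positive depth, put first those in which the position of the last move has a nonzero slot. If $F_\omega(x,0)>0$, then $\omega$ is the member of its group for $x$ that has $\sigma(x)=0$. Since $M\ge3$, this group contains a child other than $\omega$. That child precedes $\omega$ and agrees with it on $J(x)\times\Z_M$.
\end{proof}

It remains to find an erasable class of low complexity. For a class $\cG$ and a sequence $Y=(y_1,\dots,y_n)$ of points, write
\[
 \Rad_Y(\cG):=\mathbb E_\xi\,\sup_{g\in\cG}\frac1n\sum_{i=1}^n\xi_i\,g(y_i),
\]
where the $\xi_i$ are independent uniform signs. The rules we use for this quantity are collected in Fact~\ref{fact:rad}.

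\begin{lemma}[An Erasable Class of Low Complexity]\label{lem:erasable}
For every integer $h\ge2$ there are $C_0,K_0$ such that for every $K\ge K_0$ there is a $K$-system with a $(1/h)$-erasable class $\cE$ satisfying
\[
 \Rad_Y(\cE)\le\frac1h+(\log^*K)^{C_0}\sqrt{\frac{\ln(nK)}{n}}
\]
for every sequence $Y$ of $n\ge1$ positions.
\end{lemma}

We prove this lemma in Section~\ref{sec:erasable}, after deducing the two theorems.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pool}]
Let $h:=\lceil6/\gamma\rceil$, $K:=\max\{2k,K_0\}$, and $\Lambda:=(\log^*K)^{C_0}$. Take $\cE$ from Lemma~\ref{lem:erasable}. For any $M\ge3$, let $\cG=\{F_\omega\}$ be the class given by Lemma~\ref{lem:tree}.

Suppose that $\cG$ $\gamma$-shatters a set $Y$ of $n$ points. Averaging the definition of shattering over $\xi$ gives $\Rad_Y(\cG)\ge\gamma$. Taking the convex hull and multiplying by $\ind[v=0]$ do not increase the Rademacher average. So item~(1) of Lemma~\ref{lem:tree} yields
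\[
 \gamma\le\frac2h+\frac2n+\frac1h+\Lambda\sqrt{\frac{\ln(nK)}n}.
\]
Since $3/h\le\gamma/2$, we get $n=O_\gamma(\Lambda^2\ln(nK))$, and hence $n=O_\gamma(\Lambda^2\log K)$. Thus $\fat_\gamma(\cG)\le C\log k\,(\log^*k)^C$, with $C$ depending only on $\gamma$.

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:hiding} by taking $M$ large. For Theorem~\ref{thm:pool}, take $M=3$, let $S$ be the whole domain labeled by $F_{\omega_0}$, and order the functions of $\cG$ by their first occurrence in the order of Lemma~\ref{lem:tree}. Given $W$ with $|W|\le k$, choose $x$ with $W\subseteq J(x)\times\Z_M$. By item~(2) of that lemma, a function that is positive at $(x,0)$ is not the first in its cell. So all of $\Pool(W)$ vanishes at $(x,0)$, whose label is $1$.
\end{proof}

\section{The Erasable Class}\label{sec:erasable}

Fix $h\ge2$, and let $K$ be sufficiently large in terms of $h$. Put
\[
 P:=1+\log^*K,\qquad p:=hP+1,\qquad H:=p^h,
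\]
and for $0\le j\le h$ define a radius and a tolerance by
\[
 R_j:=p^j,\qquad \eps_j:=(2p^2)^{j-h-1}.
\]
All $\eps_j$ are smaller than $1/p$, and both $H$ and $1/\eps_0$ are at most $(\log^*K)^{O_h(1)}$.

Section~\ref{sec:positions} constructs the positions. Section~\ref{sec:committees} assigns a center to every erasure, and Section~\ref{sec:few} shows that a few averages represent all surviving centers. Section~\ref{sec:finish} defines $\cE$ and proves Lemma~\ref{lem:erasable}.

\subsection{Positions and Balls}\label{sec:positions}

By Fact~\ref{fact:digraph}, there is a finite digraph $G$ with no directed cycle of length at most $KH$, in which every set of at most $K$ vertices has a common in-neighbor. A \emph{position} is a complete ordered $K$-ary tree of depth $H$, with nodes labeled by vertices of $G$, such that $G$ has an arc from the label of each node to the label of each of its children. Positions exist because $G$ has arbitrarily long walks. Write $\rt(y)$ for the label of the root of $y$.

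For a position $z$ and $1\le r\le H$, the \emph{ball} $B(z,r)$ consists of the positions $y$ that have a node, at some depth $\ell$ with $1\le\ell\le r$, whose subtree equals $z$ truncated to depth $H-\ell$. We call such a node a \emph{witness}. It gives a walk of length $\ell$ in $G$ from $\rt(y)$ to $\rt(z)$. Define
\[
 J(x):=\{z:x\in B(z,1)\}.
\]
This is a $K$-system. For (S1), pad the given positions to a list of length $K$, truncate them to depth $H-1$, and attach them below a common in-neighbor of their roots. Property (S2) holds because $G$ has no cycle of length one or two.

\begin{claim}[Properties of Balls]\label{clm:balls}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item If $z\in B(w,r)$ and $r+r'\le H$, then $B(z,r')\subseteq B(w,r+r')$.
\item For fixed $r$, the balls $B(z,r)$ have at most $nK^{H+1}$ distinct nonempty traces on any $n$ positions.
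\item Every nonempty admissible $U$ has a \emph{top}: a member $z$ such that no walk of length between $1$ and $H$ leads from the root of a member of $U$ to $\rt(z)$. In particular, $U\cap B(z,H)=\emptyset$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) A member $y$ of $B(z,r')$ contains a copy of $z$ truncated to depth at least $H-r'\ge r$. This copy includes the witness for $z\in B(w,r)$, and that node witnesses $y\in B(w,r+r')$.

(b) Among all witnesses for $B(z,r)$ in the $n$ positions, choose one of least depth $\ell$. Its subtree determines the truncations of $z$ to all depths at most $H-\ell$, and therefore determines the trace. The $n$ positions have at most $nK^{H+1}$ nodes in total.

(c) Since $U\subseteq J(x)$ for some $x$, the members of $U$ have at most $K$ distinct roots. If each of these could be reached from one of them by a walk of length between $1$ and $H$, then $G$ would have a closed walk of length between $1$ and $KH$.
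\end{proof}

\subsection{Histories and Committees}\label{sec:committees}

A \emph{history} is a finite sequence $\bU=(U_1,\dots,U_T)$ of nonempty admissible sets. It records the sets on which successive erasures must preserve the function. An \emph{atom} is a pair $(s,z)$ with $z\in U_s$. For $t\ge s$, this atom is \emph{$r$-alive at time $t$} if
\[
 U_\tau\cap B(z,r)\ne\emptyset\qquad\text{for all }s<\tau\le t.
\]
A probability distribution on atoms is \emph{$(r,e)$-alive at time $t$} if the $r$-alive atoms have mass at least $1-e$.

We define a distribution $q_t$ on $\{t\}\times U_t$, the \emph{center} of erasure $t$, together with auxiliary distributions $c_{j,i}(t)$ for $0\le j<h$ and $0\le i\le P$. They depend only on $U_1,\dots,U_t$, with all choices made by fixed rules. We always set $c_{j,0}(t):=q_t$. Put
\[
 r_{j,i}:=(i+1)R_j,\qquad e_{j,i}:=\bigl(1+i(p+1)\bigr)\eps_j.
\]
Since $P\le p-1$,
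\begin{equation}\label{eq:params}
 r_{j,P}\le R_{j+1}\le H,\qquad e_{j,P}\le p^2\eps_j=\eps_{j+1}/2.
\end{equation}

For each pair $(j,i)$ with $0\le j<h$ and $1\le i\le P$ we maintain a \emph{committee}, which is a finite set of distributions and is initially empty. At time $t$, let $z_t$ be a top of $U_t$, and let
\[
 L_j(t):=\{s<t: q_s\text{ is }(R_j,\eps_j)\text{-alive at time }t\}.
\]
Each pair $(j,i)$ now produces a distribution $\nu_{j,i}$ on $\{t\}\times U_t$.

Suppose first that $L_j(t)\ne\emptyset$. Call a distribution \emph{good} if it is $(r_{j,i-1},e_{j,i-1})$-alive at time $t$, and update the committee as follows.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item If it has no good member, \emph{restart} it as the set $\{c_{j,i-1}(s):s\in L_j(t)\}$.
\item Otherwise, if more than an $\eps_j$ fraction of its members are not good, discard those members.
\item Otherwise, leave it unchanged.
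\end{itemize}
Let $c_{j,i}(t)$ be the average of the members of the updated committee. It is supported on atoms $(s,w)$ with $s<t$. Send each such atom that is $r_{j,i-1}$-alive at time $t$ to an atom $(t,z)$ with $z\in U_t\cap B(w,r_{j,i-1})$, and send all others to $(t,z_t)$. Let $\nu_{j,i}$ be the image of $c_{j,i}(t)$ under this map.

If $L_j(t)=\emptyset$, empty the committee, let $\nu_{j,i}$ be the point mass $\delta_{(t,z_t)}$, and set $c_{j,i}(t):=q_t$. In both cases, $q_t$ is given by
\begin{equation}\label{eq:center}
 q_t:=\frac1p\Bigl(\delta_{(t,z_t)}+\sum_{j=0}^{h-1}\sum_{i=1}^P\nu_{j,i}\Bigr).
\end{equation}
By induction, every $c_{j,i}(t)$ is a convex combination of $q_1,\dots,q_t$.

\subsection{Few Averages Represent All Surviving Centers}\label{sec:few}

The first lemma says that a center keeps alive the averages from which it was built. The second says that the surviving centers were built from few distinct averages.

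\begin{lemma}[Inheritance]\label{lem:inherit}
In any history, if $j<h$, $s\le t$, and $q_s$ is $(R_j,\eps_j)$-alive at time $t$, then $c_{j,i}(s)$ is $(r_{j,i},e_{j,i})$-alive at time $t$ for every $0\le i\le P$.
\end{lemma}

\begin{proof}
We use induction on $i$, for all $s$ and $t$ at once. If $i=0$ or $L_j(s)=\emptyset$, then $c_{j,i}(s)=q_s$ and the claim is immediate.

Otherwise, consider the committee after its update at time $s$. At least a $1-\eps_j$ fraction of its members are good; after a restart all are good, by the induction hypothesis. So $c:=c_{j,i}(s)$ gives mass at most $e_{j,i-1}+\eps_j$ to atoms that are not $r_{j,i-1}$-alive at time $s$. By~\eqref{eq:center}, the image of $c$ is pointwise at most $p\,q_s$. Hence $c$ gives mass at most $p\eps_j$ to atoms whose image is not $R_j$-alive at time $t$. These two bounds add up to $e_{j,i}$.

Let $(s',w)$ be any other atom in the support of $c$, with image $(s,z)$. For $s'<\tau\le s$, the set $U_\tau$ meets $B(w,r_{j,i-1})$. For $s<\tau\le t$, it meets $B(z,R_j)$. Since $z\in B(w,r_{j,i-1})$, Claim~\ref{clm:balls}(a) gives $B(z,R_j)\subseteq B(w,r_{j,i})$. So $(s',w)$ is $r_{j,i}$-alive at time $t$.
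\end{proof}

\begin{lemma}[Number of Averages]\label{lem:count}
Let $A:=(6/\eps_0)^2$. For every history of length $T\ge1$ and every $j<h$,
\[
 \bigl|\{c_{j,P}(s):s\in L_j(T)\cup\{T\}\}\bigr|\le A.
\]
\end{lemma}

\begin{proof}
Fix $j$. Let $n_i$ be the supremum of $|\{c_{j,i}(s):s\in L_j(T)\cup\{T\}\}|$ over all nonempty histories.

\emph{Step 1: $n_0\le K^{H+2}$.} The atom $(s,z_s)$ has $q_s$-mass at least $1/p>\eps_j$. So for $s\in L_j(T)$ it is $R_j$-alive at time $T$. If $s<s'$ both lie in $L_j(T)$, then $U_{s'}$ meets $B(z_s,R_j)$. As $z_{s'}$ is a top of $U_{s'}$, it follows that $\rt(z_s)\ne\rt(z_{s'})$.

Choose $x$ with $U_T\subseteq J(x)$. For $s\in L_j(T)$, the vertex $\rt(z_s)$ labels a node of depth at most $R_j\le H-1$ in some member of $U_T$, and hence labels a node of $x$. Since $x$ has at most $K^{H+1}$ nodes, $|L_j(T)|+1\le K^{H+2}$.

\emph{Step 2: $n_i\le3+(2/\eps_0)\ln n_{i-1}$.} We may assume that $L_j(T)\ne\emptyset$; let $s_0$ be its least element. Then $s_0\in L_j(t)$ for all $s_0<t\le T$. By Lemma~\ref{lem:inherit}, the distribution $c_{j,i-1}(s_0)$ is good at all these times. If the committee $(j,i)$ restarts at one of them, this distribution enters it and is never discarded up to time $T$. So there is at most one restart in $(s_0,T]$.

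The committee always has at most $n_{i-1}$ members. Each discarding step multiplies its size by less than $1-\eps_j$ and leaves it nonempty. So before the restart, and again from the restart on, it takes at most $1+(\ln n_{i-1})/\eps_j$ values. Allowing one more value for $c_{j,i}(s_0)$, and using $\eps_j\ge\eps_0$, gives the bound.

\emph{Step 3: iteration.} Suppose $n_{i-1}\le Au$ with $u\ge1$. Since $\ln A\le6/\eps_0$,
\[
 n_i\le3+\frac{12}{\eps_0^2}+\frac2{\eps_0}\ln u\le\frac A2+\frac A2\ln u\le A\max\{1,\ln u\}.
\]
Start from $u=K^{H+2}$. One step gives $u=(H+2)\ln K$, which is at most $K$ for large $K$. Another $\log^*K$ steps give $u=1$. Hence $n_P\le A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:erasable}}\label{sec:finish}

Let $\bU$ be a history of length $T\ge0$. Singletons are admissible, so $(\bU,\{y\})$ is a history for every position $y$. For $0\le j\le h$ define
\[
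 D_j(\bU):=\bigl\{y:\text{some $q_s$ with $s\le T$ is $(R_j,\eps_j)$-alive at the end of }(\bU,\{y\})\bigr\}.
\]
These sets increase with $j$. Put
\[
 f_\bU:=1-\frac1h\sum_{j=0}^{h-1}\ind_{D_j(\bU)}.
\]
Let $\cE'$ be the class of all the functions $f_\bU$, and let $\cE:=\cE'\cup\{0\}$. The empty history gives the constant $1$.

\paragraph{Property (E1).}
If $f=0$ or $U=\emptyset$, take $f^U=0$. Otherwise write $f=f_\bU$ and take $f^U=f_{(\bU,U)}$.

Let $y\in U$. An atom $(s,z)$ with $s\le T$ is $r$-alive at the end of $(\bU,U,\{y\})$ if and only if it is $r$-alive at the end of $(\bU,\{y\})$, because a ball containing $y$ meets $U$. The new center $q_{T+1}$ is not $(R_j,\eps_j)$-alive at the end of $(\bU,U,\{y\})$ for any $j$: its top atom has mass greater than $\eps_j$, and $y\notin B(z_{T+1},H)$. Hence $f^U(y)=f(y)$.

If $x\in\Blind(U)$, then $x\in B(z,1)$ for all $z\in U$. All atoms of $q_{T+1}$ are then $1$-alive at the end of $(\bU,U,\{x\})$. So $x\in D_0(\bU,U)$ and $f^U(x)=0$.

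\paragraph{Property (E2).}
Let $y\in J(x)$ and $j<h$. If $y\in B(z,R_j)$, then $x\in B(z,R_j+1)\subseteq B(z,R_{j+1})$ by Claim~\ref{clm:balls}(a). Thus $y\in D_j(\bU)$ implies $x\in D_{j+1}(\bU)$, which gives $f_\bU(x)\le f_\bU(y)+1/h$.

\paragraph{Approximation by a few averages.}
Fix a nonempty history $\bU$ and $j<h$. Let $\cC_j$ be the set of at most $A$ distributions in Lemma~\ref{lem:count}. For $c\in\cC_j$, let $m_c(y)$ be the $c$-mass of the atoms that are $R_{j+1}$-alive at the end of $(\bU,\{y\})$. Explicitly,
\[
 m_c(y)=\sum_{(s,z)\ R_{j+1}\text{-alive at time }T}c(s,z)\,\ind[y\in B(z,R_{j+1})].
\]
So $m_c$ is a convex combination of $0$ and indicators of balls of radius $R_{j+1}$.

Suppose that $q_s$ shows $y\in D_j(\bU)$. Then $s\in L_j(T)\cup\{T\}$, so $c:=c_{j,P}(s)$ belongs to $\cC_j$. Lemma~\ref{lem:inherit}, applied to $(\bU,\{y\})$, and~\eqref{eq:params} give $m_c(y)\ge1-\eps_{j+1}/2$. Conversely, suppose that $m_c(y)\ge1-\eps_{j+1}$ for some $c\in\cC_j$. Since $c$ is a convex combination of $q_1,\dots,q_T$, one of these is $(R_{j+1},\eps_{j+1})$-alive at the end of $(\bU,\{y\})$. So $y\in D_{j+1}(\bU)$.

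Let $\varphi_j$ equal $0$ below $1-\eps_{j+1}$, equal $1$ above $1-\eps_{j+1}/2$, and be linear in between. Its Lipschitz constant is $2/\eps_{j+1}\le1/\eps_0$. We have shown that
\[
 g_j:=\min\Bigl\{1,\sum_{c\in\cC_j}\varphi_j\circ m_c\Bigr\}
 \qquad\text{satisfies}\qquad
 \ind_{D_j(\bU)}\le g_j\le\ind_{D_{j+1}(\bU)}.
\]
For the empty history the same holds with $\cC_j=\emptyset$. Summing over $j$, the differences telescope, and
\begin{equation}\label{eq:approx}
 \Bigl|f_\bU-\Bigl(1-\frac1h\sum_{j=0}^{h-1}g_j\Bigr)\Bigr|\le\frac1h\qquad\text{on }X.
\end{equation}

\paragraph{The Rademacher bound.}
Let $Y$ be a sequence of $n$ positions. By Claim~\ref{clm:balls}(b) and Fact~\ref{fact:rad}, the convex hull of $0$ and the balls of a fixed radius has Rademacher average at most $\sqrt{2\ln(nK^{H+2})/n}$. Each $g_j$ is obtained from $A$ members of this hull, some possibly zero, by applying $\varphi_j$, summing, and truncating at $1$. Fact~\ref{fact:rad} and~\eqref{eq:approx} give
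\[
 \Rad_Y(\cE')\le\frac1h+\frac A{\eps_0}\sqrt{\frac{2\ln(nK^{H+2})}n}.
\]
Since $1\in\cE'$, adding the zero function increases the supremum in the definition of $\Rad_Y$ by at most $|\frac1n\sum_i\xi_i|$, whose expectation is at most $1/\sqrt n$. Finally, $\ln(nK^{H+2})\le(H+2)\ln(nK)$, and $A$, $1/\eps_0$, and $H$ are all at most $(\log^*K)^{O_h(1)}$. This proves Lemma~\ref{lem:erasable}.\qed

\section{Conclusion}

When dimension is measured on the sample, compression is polynomial for binary classes and nearly exponential for real-valued classes, at every fixed scale. The exponential loss that Cai et al.\ removed in classification is thus unavoidable in regression. Whether the same is true in terms of $\fat_\gamma(\cF)$ remains open. By Theorem~\ref{thm:main}, a polynomial bound in that parameter would have to use the absence of large shattered sets outside the sample. By Theorem~\ref{thm:pool}, it could not come from the representatives of an arbitrary order.

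\section*{AI Disclosure}
The arguments and text of this paper were produced by an AI system, starting from~\cite{CGJ26}. They have not been independently refereed or formally verified.

\appendix
\section{Technical Lemmas}

The lower bounds use only the first two facts below. The third is used for the known upper bound in Corollary~\ref{cor:tight}, whose proof we include to confirm that it needs only the empirical dimension.

\begin{fact}[Dominated Digraphs of Large Girth~\cite{AHLNVW15}]\label{fact:digraph}
For all positive integers $K$ and $g$ there is a finite nonempty digraph with no directed cycle of length at most $g$, in which every set of at most $K$ vertices has a common in-neighbor.
\end{fact}

\begin{fact}[Rademacher Calculus~{\cite[Chapter~26]{SB14}}]\label{fact:rad}
The quantity $\Rad_Y$ is unchanged by taking the convex hull of a class, negating it, or adding a fixed function. It is subadditive under sums of classes. Applying an $L$-Lipschitz map in each coordinate multiplies it by at most $L$. If a $[0,1]$-valued class has at most $Q$ distinct restrictions to a sequence $Y$ of length $n$, then its average is at most $\sqrt{2\ln Q/n}$.
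\end{fact}

\begin{fact}[Uniform Convergence~\cite{ABCH97}]\label{fact:uc}
There is $c_0\in(0,1)$ such that for every $\alpha\in(0,1)$ there is an integer $C_\alpha$ with the following property. Let $\cG$ be a $[0,1]$-valued class on a finite set, with $\fat_{c_0\alpha}(\cG)\le d$. For $C_\alpha(d+1)^2$ independent draws from any distribution, with probability at least $2/3$ every $g\in\cG$ has empirical mean within $\alpha$ of its expectation.
\end{fact}

\begin{lemma}[Exponential Upper Bound, after~\cite{MY16,HKS19}]\label{lem:upper}
Let $c:=c_0/8$ and $\eps\in(0,1)$. For every $d\ge1$, every class $\cF\subseteq[0,1]^{\cX}$ has a scheme of size $(2^{O_\eps(d)},0)$ that is $\eps$-accurate on all realizable $S$ with $\fat_{c\eps}(\cF,S)\le d$.
\end{lemma}

\begin{proof}
Fix a consistent function $f_Z\in\cF$ for every realizable sequence $Z$. Put $\alpha:=\eps/4$ and $n:=C_\alpha(d+1)^2$, and let $f^*$ realize $S$. On the points of $S$, the classes $\{(f-f^*)_+:f\in\cF\}$ and $\{(f^*-f)_+:f\in\cF\}$ have dimension at most $d$ at scale $c_0\alpha$. By Fact~\ref{fact:uc}, for every distribution on $S$, some $Z\in S^n$ makes the expectation of $|f_Z-f^*|$ at most $2\alpha$. The minimax theorem then gives a distribution $\mu$ on $S^n$ with $\mathbb E_{Z\sim\mu}|f_Z(x)-y|\le2\alpha$ for all $(x,y)\in S$.

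Consider the dual class $\{Z\mapsto f_Z(x):(x,y)\in S\}$ on $S^n$, and let $\theta:=c_0\alpha=2c\eps$. Its dimension at scale $\theta$ is less than $\lceil1/\theta\rceil2^{d+1}$ (see~\cite{KS23}). Otherwise, $2^{d+1}$ elements of a shattered set have thresholds in one interval of length $\theta$, and so are $(\theta/2)$-shattered around its midpoint. Index them by $\{0,1\}^{d+1}$. The $d+1$ points of $S$ that realize the coordinate patterns are then $c\eps$-shattered by $\cF$, a contradiction.

Applying Fact~\ref{fact:uc} to the dual class and $\mu$ gives $2^{O_\eps(d)}$ sequences $Z$ for which the average of the functions $f_Z$ is within $3\alpha\le\eps$ of every label of $S$. The compressor sends the concatenation of these sequences, and the reconstructor returns that average.
\end{proof}

\end{document}
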